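# A Short Proof of Consistency for Dual Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem for kernelized DualIV, due to Muandet, Mehrjou, Lee and Raj. The proof uses only the law of large numbers and the continuity of inversion. It yields almost sure convergence in RKHS norm and removes the requirement that the regularization parameters decay slowly. A second short argument dispenses with the invertibility assumptions, a direction the original authors left open. We also show that the limit of the estimator need not be the structural function: their saddle-point theorem fails as stated, and a corrected version follows by completing a square.

## 1 Introduction

When a hidden variable drives both a treatment and its outcome, regressing one on the other does not reveal the causal effect. Prices and sales, for example, both respond to unrecorded shifts in demand. Instrumental variable (IV) regression addresses this by means of a variable, such as a supply cost, that moves the treatment and is unrelated to the noise in the outcome.

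Muandet et al. [1] cast non-linear IV regression as a saddle-point problem, DualIV, and solve it in closed form over reproducing kernel Hilbert spaces (RKHSs). Their main statistical guarantee is that the estimator converges in RKHS norm to the population solution, provided that two operators have bounded inverses and that the regularization parameters decay slowly enough [1, Appendix D]. The proof takes several pages of perturbation estimates.

In this paper, we show that none of these estimates is needed. The estimator and its target are values of one formula, and the hypotheses say that this formula is continuous at the target. This proves the theorem for every vanishing choice of regularization parameters (Theorem 1).

Section 2 fixes notation and discusses earlier work. Section 3 states Theorem 1 and an extension without inverses. Section 4 examines the limit and the saddle-point theorem of [1], and Section 5 concludes. Proofs are collected in Appendix B and use no result of [1].

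## 2 Instrumental variable regression

We observe i.i.d. copies $(x_i,y_i,z_i)$ of a treatment $X$, a real outcome $Y$ with $\mathbb E[Y^2]<\infty$, and an instrument $Z$. The structural function $f_0$ satisfies
$$Y=f_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0. \tag{1}$$
Write $W=(Y,Z)$. Given function classes $\mathcal F$ and $\mathcal U$, the DualIV problem is
$$\min_{f\in\mathcal F}\max_{u\in\mathcal U}\ \Psi(f,u):=\mathbb E[(f(X)-Y)u(W)]-\tfrac12\mathbb E[u(W)^2]. \tag{2}$$
In [1], the symbol $f^*$ denotes both the structural function and the solution of (2). We reserve it for the latter, as the consistency theorem does. The model (1) is not used until Section 4.

### 2.1 Previous work

The only earlier proof of the consistency theorem that we know is the original one [1, Appendix E.4]. It passes through a regularized population solution, splits the error into four terms, and bounds each with the resolvent identity. Some inverses are bounded by $1/\lambda_1$ and $1/\lambda_2$, which leads to the condition $\lambda_1^2\lambda_2^2\sqrt n\to\infty$ on the regularization parameters.

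Our proof of Theorem 1 follows the classical consistency argument for two-stage least squares (2SLS) [2, Ch. 5]; see also [3] for limits under misspecified moment conditions. The technique is not new. Our observation is that it proves the whole theorem once the regularization parameters are treated as two more convergent inputs.

Kernel IV estimators whose first stage or dual function depends on $Z$ alone have a much finer theory [4–8]. These works obtain rates or inference for a solution of the IV equation, under conditions on smoothness or on the conditional expectation operator. Closest to our Theorem 2 are Meunier et al. [7], who prove convergence to the minimum-norm solution using two independent samples, and Lob et al. [8], who study the same formula as ours with $W=Z$. The theorem of [1] does not assume that its moment equation has a solution, and neither do our Theorems 1 and 2. Inference in inverse problems without solutions is studied by Shen et al. [9].

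The proof of Theorem 2 borrows two standard devices: the approximation error function of kernel ridge regression [10, Ch. 5], and the density argument for convergence of Tikhonov regularization [11].

## 3 Kernelized DualIV

Let $\mathcal F$ and $\mathcal U$ be separable RKHSs with measurable kernels $k,l$ and feature maps $\phi,\varphi$. Define
$$A=\mathbb E[\varphi(W)\otimes\phi(X)],\qquad C=\mathbb E[\varphi(W)\otimes\varphi(W)],\qquad b=\mathbb E[Y\varphi(W)].$$
The operators $A:\mathcal F\to\mathcal U$ and $C:\mathcal U\to\mathcal U$ are called $\mathcal C_{WX}$ and $\mathcal C_W$ in [1]. As is implicit there, the three expectations exist as Bochner integrals, the first two in Hilbert–Schmidt norm. This holds whenever $\mathbb E[k(X,X)]$ and $\mathbb E[l(W,W)]$ are finite.

Let $\hat A,\hat C,\hat b$ be the corresponding averages over $n$ observations. For $\lambda_1,\lambda_2>0$, the estimator is
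$$\hat f_\lambda=\big(\hat A^*(\hat C+\lambda_1I)^{-1}\hat A+\lambda_2I\big)^{-1}\hat A^*(\hat C+\lambda_1I)^{-1}\hat b. \tag{3}$$
Appendix A checks that this is the function computed from Gram matrices in [1, Algorithm 1].

### 3.1 Consistency

**Theorem 1.** *Suppose that $C$ and $R:=A^*C^{-1}A$ have bounded inverses, and let $f^*:=R^{-1}A^*C^{-1}b$. If $\lambda_1,\lambda_2\to0$ as $n\to\infty$, then $\|\hat f_\lambda-f^*\|_{\mathcal F}\to0$ almost surely.*

The invertibility hypotheses, estimator, target and norm are those of [1]. The conclusion is stronger, since the parameters may vanish at any speed. They may even depend on the data, as long as they vanish almost surely. The proof consists of taking the limit in (3); see Appendix B.1.

### 3.2 Consistency without inverses

The hypotheses of Theorem 1 are restrictive, as [1] acknowledges; see also [12, Remark 4.1]. In fact $C$ and $R$ are compact, so bounded inverses force $\mathcal U$ and $\mathcal F$ to be finite-dimensional. We therefore show that a short proof is also available for kernels such as the Gaussian. Theorem 1 does not depend on this subsection.

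Let $\Pi$ be the orthogonal projection in $L^2(\mathbb P_{XYZ})$ onto the closure of $\{u(W):u\in\mathcal U\}$. Completing the square in (2) gives
$$J(f):=\sup_{u\in\mathcal U}\Psi(f,u)=\tfrac12\|\Pi(f(X)-Y)\|_2^2 .$$
For $v\in L^2$, put
$$a_v(s):=\inf_{u\in\mathcal U}\big(\|\Pi v-u(W)\|_2^2+s\|u\|_{\mathcal U}^2\big)^{1/2}.$$
By the definition of $\Pi$, we have $a_v(s)\to0$ as $s\to0$.

**Theorem 2.** *Suppose that $k(x,x)\le1$ and $l(w,w)\le1$ for all $x,w$, and that $J$ attains its minimum on $\mathcal F$. Let $f^\dagger$ be the minimizer of least norm and let $\xi:=Y-f^\dagger(X)$. If $\lambda_1,\lambda_2\to0$ are deterministic and*
$$\frac{a_\xi(\lambda_1)+(n\lambda_1)^{-1/2}}{\lambda_2}\to0, \tag{4}$$
*then $\mathbb E\|\hat f_\lambda-f^\dagger\|_{\mathcal F}\to0$.*

Whenever $\lambda_1\to0$ and $n\lambda_1\to\infty$, the numerator in (4) vanishes, so (4) holds for all sufficiently slowly decaying $\lambda_2$. How slow this must be depends on the distribution. Other bounded kernels are covered by rescaling. Under the hypotheses of Theorem 1, $J(f)=\frac12\langle Af-b,C^{-1}(Af-b)\rangle$ and hence $f^\dagger=f^*$.

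## 4 Interpreting the limit

Both theorems concern the solution of (2). A separate theorem [1, Section 3.4] asserts that $f_0$ is the first component of a saddle point of (2) whenever $f_0\in\mathcal F$ and $\mathbb P(X\mid Z)$ is continuous in $Z$. Its derivation replaces $\mathbb E[f(X)\mid Y,Z]$ by $\mathbb E[f(X)\mid Z]$, and so in effect treats a different objective,
$$\widetilde\Psi(f,u):=\mathbb E\big[(\mathbb E[f(X)\mid Z]-Y)\,u(W)\big]-\tfrac12\mathbb E[u(W)^2].$$
The two objectives agree if $X$ and $Y$ are independent given $Z$. In general the assertion is true for $\widetilde\Psi$ and false for $\Psi$.

**Proposition 3.** *Let $\mathcal F$ and $\mathcal U$ be classes of square-integrable functions.*

*(i) Assume (1) and let $u_0(y,z):=\mathbb E[Y\mid Z=z]-y$. If $f_0\in\mathcal F$ and $u_0\in\mathcal U$, then $(f_0,u_0)$ is a saddle point of $\widetilde\Psi$.*

*(ii) Let $Z$ and $\varepsilon$ be independent with density $(1-|t|)_+$, and set $X=Z+\varepsilon$ and $Y=X+\varepsilon$, so that $f_0(x)=x$. If $\mathcal F$ and $\mathcal U$ contain the linear functions, then no pair $(f_0,u)$ is a saddle point of $\Psi$. With linear kernels, Theorem 1 applies and $f^*(x)=3x/2$.*

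In (ii), the instrument is valid, $Y$ is bounded, and the conditional density of $X$ is continuous in $Z$. The example thus meets the assumptions of the saddle-point theorem.

The remedy is to let the dual function depend on $Z$ alone, as in Liao et al. [13] and Dikkala et al. [5]. Our proofs of Theorems 1 and 2 never use the form of $W$, so they apply unchanged to $W=Z$. If $f_0\in\mathcal F$, then $b=Af_0$, and the limit in Theorem 1 is $f_0$. In Theorem 2 we have $J(f^\dagger)=J(f_0)=0$, so $a_\xi=0$ and (4) becomes $n\lambda_1\lambda_2^2\to\infty$. The limit is $f_0$ provided that $f\mapsto\Pi f(X)$ is injective on $\mathcal F$.

## 5 Conclusion

The consistency theorem for kernelized DualIV follows from the law of large numbers and two uses of the continuity of inversion, with no condition on how fast the regularization vanishes. When the inverses do not exist, elementary bounds for ridge regression give convergence to the minimum-norm solution. We leave open how to choose $\lambda_2$ from the data so that (4) holds when $a_\xi\ne0$.

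## Broader impact

Short proofs make the guarantees of causal estimators easier to audit. Practitioners should note that a dual function depending on the outcome can leave a bias that persists at every sample size.

## Appendix A. The estimator in matrix form

Equip $\mathbb R^n$ with the norm $\|\mathbf p\|_n^2=n^{-1}\sum_ip_i^2$, and define the evaluation maps $Tf=(f(x_i))_i$ and $Su=(u(w_i))_i$. Then $T^*\mathbf p=n^{-1}\sum_ip_i\phi(x_i)$, and likewise for $S^*$. Hence $\hat A=S^*T$, $\hat C=S^*S$ and $\hat b=S^*\mathbf y$, and the Gram matrices are $\mathbf K=nTT^*$ and $\mathbf L=nSS^*$. Put
$$\mathbf H:=S(S^*S+\lambda_1I)^{-1}S^*=(\mathbf L+n\lambda_1I)^{-1}\mathbf L .$$
Then (3) is the unique solution of
$$(T^*\mathbf HT+\lambda_2I)f=T^*\mathbf H\mathbf y. \tag{5}$$

Algorithm 1 of [1] returns $f=\sum_i\beta_i\phi(x_i)=nT^*\beta$, where $\beta$ solves $\mathbf K\mathbf d=0$ for $\mathbf d:=\mathbf H\mathbf K\beta+n\lambda_2\beta-\mathbf H\mathbf y$. For this $f$, equation (5) reads $T^*\mathbf d=0$. The two conditions are equivalent because $\ker TT^*=\ker T^*$. A solution $\beta$ exists because (5) places $\hat f_\lambda$ in the range of $T^*$. Thus the algorithm returns $\hat f_\lambda$, whichever solution $\beta$ is taken when $\mathbf K$ is singular.

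## Appendix B. Proofs

### B.1 Proof of Theorem 1

We use two textbook facts.

- **(a) Strong law of large numbers** [14]. Averages of i.i.d. Bochner integrable elements of a separable Hilbert space converge in norm to their mean, almost surely.
- **(b) Continuity of inversion.** If bounded operators $D_n$ converge in operator norm to an operator $D$ with a bounded inverse, then $D_n^{-1}\to D^{-1}$ in operator norm. This follows from the series $D_n^{-1}=\sum_{j\ge0}\big(D^{-1}(D-D_n)\big)^jD^{-1}$, valid for large $n$.

*Proof.* By (a), almost surely $\hat b\to b$ in $\mathcal U$, and $\hat A\to A$ and $\hat C\to C$ in Hilbert–Schmidt norm, hence in operator norm. On this event $\hat C+\lambda_1I\to C$, so (b) gives
$$Q_n:=(\hat C+\lambda_1I)^{-1}\to C^{-1}.$$
Products and adjoints are norm-continuous, so $\hat A^*Q_n\hat A+\lambda_2I\to R$. Using (b) once more,
$$\hat f_\lambda=(\hat A^*Q_n\hat A+\lambda_2I)^{-1}\hat A^*Q_n\hat b\ \longrightarrow\ R^{-1}A^*C^{-1}b=f^*$$
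in the norm of $\mathcal F$. ∎

### B.2 Proof of Theorem 2

*Proof.* We keep the notation of Appendix A. Bold letters denote vectors of sample values. Define $B:\mathcal F\to L^2$ by $Bf=\Pi f(X)$, so that $B^*v=\mathbb E[(\Pi v)\phi(X)]$ and $J(f)=\frac12\|Bf-\Pi Y\|_2^2$.

**The inner problem.** We claim that, for every $v\in L^2$,
$$\mathbb E\|T^*\mathbf H\mathbf v-B^*v\|_{\mathcal F}\le\delta_n(v):=a_v(\lambda_1)+\frac{\|v\|_2}{\sqrt{n\lambda_1}}+\frac{\|v\|_2}{\sqrt n}. \tag{6}$$
Write $v=p+r$ with $p=\Pi v$. Since $\|T\|\le1$,
$$\|T^*\mathbf H\mathbf v-B^*v\|_{\mathcal F}\le\|\mathbf H\mathbf p-\mathbf p\|_n+\|\mathbf H\mathbf r\|_n+\|T^*\mathbf p-B^*v\|_{\mathcal F}.$$
It suffices to bound the mean square of each term.

1. We have $\mathbf H\mathbf p=S\hat u$, where $\hat u$ minimizes $\|\mathbf p-Su\|_n^2+\lambda_1\|u\|_{\mathcal U}^2$. So $\|\mathbf H\mathbf p-\mathbf p\|_n^2$ is at most the value of this objective at any fixed $u$. Taking expectations and then the infimum over $u$ gives the bound $a_v(\lambda_1)^2$.
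2. Since $\mathbf H^2\preceq\mathbf H\preceq SS^*/\lambda_1$, we have $\|\mathbf H\mathbf r\|_n^2\le\|S^*\mathbf r\|_{\mathcal U}^2/\lambda_1$. Now $S^*\mathbf r$ is an average of i.i.d. copies of $r\varphi(W)$, which has mean zero because $r$ is orthogonal to every $u(W)$. This gives the bound $\|v\|_2^2/(n\lambda_1)$.
3. The element $T^*\mathbf p$ is an average of i.i.d. copies of $p\phi(X)$, whose mean is $B^*v$. This gives the bound $\|v\|_2^2/n$.

This proves (6). Condition (4) implies $n\lambda_1\to\infty$, so $\delta_n(v)\to0$ for every $v$. It also implies $\delta_n(\xi)/\lambda_2\to0$.

**The outer problem.** Since $f^\dagger$ minimizes $J$, we have $B^*\xi=0$. Since it has least norm, it lies in $(\ker B)^\perp$, which is the closure of the range of $B^*B$. Put $\hat R=T^*\mathbf HT\succeq0$. Substituting $\mathbf y=Tf^\dagger+\boldsymbol\xi$ in (5) yields
$$\hat f_\lambda-f^\dagger=(\hat R+\lambda_2I)^{-1}\big(T^*\mathbf H\boldsymbol\xi-\lambda_2f^\dagger\big).$$
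Fix $h\in\mathcal F$ and write $f^\dagger=(f^\dagger-\hat Rh)+\hat Rh$. The operators $\lambda_2(\hat R+\lambda_2I)^{-1}$ and $(\hat R+\lambda_2I)^{-1}\hat R$ are contractions, so
$$\|\hat f_\lambda-f^\dagger\|_{\mathcal F}\le\lambda_2^{-1}\|T^*\mathbf H\boldsymbol\xi\|_{\mathcal F}+\|f^\dagger-\hat Rh\|_{\mathcal F}+\lambda_2\|h\|_{\mathcal F}.$$
Apply (6) to $v=\xi$ and to $v=h(X)$. In the latter case $T^*\mathbf H\mathbf v=\hat Rh$ and $B^*v=B^*Bh$. We obtain
$$\mathbb E\|\hat f_\lambda-f^\dagger\|_{\mathcal F}\le\frac{\delta_n(\xi)}{\lambda_2}+\delta_n(h(X))+\lambda_2\|h\|_{\mathcal F}+\|f^\dagger-B^*Bh\|_{\mathcal F}.$$
The first three terms tend to zero. The last does not depend on $n$ and can be made arbitrarily small by the choice of $h$. ∎

### B.3 Proof of Proposition 3

*Proof.* (i) By (1), $u_0(W)=\mathbb E[f_0(X)\mid Z]-Y$. With $g:=\mathbb E[(f-f_0)(X)\mid Z]$, it follows that
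$$\widetilde\Psi(f,u)=\mathbb E[g\,u(W)]+\tfrac12\|u_0\|_2^2-\tfrac12\|u-u_0\|_2^2 .$$
The first term vanishes if $f=f_0$. It also vanishes if $u=u_0$, because $\mathbb E[u_0(W)\mid Z]=0$. Hence $\widetilde\Psi(f_0,u)\le\widetilde\Psi(f_0,u_0)=\widetilde\Psi(f,u_0)$ for all $f$ and $u$.

(ii) Both $Z$ and $\varepsilon$ have mean zero and variance $1/6$. Let $f_\theta(x)=\theta x$ for $\theta>0$. Since $X=(Y+Z)/2$, the residual $\theta X-Y$ is a linear function of $W$, and so it is the maximizing dual function. Therefore
$$\sup_{u\in\mathcal U}\Psi(f_\theta,u)=\tfrac12\mathbb E[(\theta X-Y)^2]=\frac{(\theta-1)^2+(\theta-2)^2}{12}.$$
This equals $1/12$ at the structural slope $\theta=1$ and $1/24$ at $\theta=3/2$. The first component of a saddle point must minimize $\sup_u\Psi(\cdot,u)$, so it cannot be the structural function.

With linear kernels,
$$C=\frac16\begin{pmatrix}5&1\\1&1\end{pmatrix},\qquad A=\frac16\begin{pmatrix}3\\1\end{pmatrix},\qquad b=\frac16\begin{pmatrix}5\\1\end{pmatrix}.$$
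Thus $C$ is invertible, $C^{-1}A=(1/2,1/2)^\top$, $R=1/3$ and $A^*C^{-1}b=1/2$. Theorem 1 applies, and $f^*(x)=3x/2$. ∎
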